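# Non-uniform Sampling with a √d Cap: Nearly Optimal Complexity for Large Finite Sums with Unequal Smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract**

Variance-reduced methods sample a component more often when its smoothness constant is larger. We determine, up to logarithmic factors, how much this can achieve for convex composite problems in the large data regime, where the number $n$ of components is at least a fixed polynomial in the dimension $d$ and the logarithms of the problem parameters. Suppose that the smoothness constants $L_i$ are known, that a minimizer has norm at most $R$, and that evaluating a component returns its value and gradient. Then, for every $L_1,\dots,L_n$, the number of evaluations that a randomized algorithm needs to reach accuracy $\varepsilon$ is
$$\tilde\Theta\Big(n+\sum_{i=1}^n\min\Big\{\sqrt{L_iR^2/(n\varepsilon)},\ \sqrt d\Big\}\Big).$$
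This can be polynomially smaller than the best bounds for both non-uniform sampling and cutting-plane methods. The algorithm couples accelerated SVRG with an interior-point method so that their costs add instead of multiplying. The lower bound holds for all $n$ and $d$.

## 1 Introduction

We consider the problem of minimizing
$$F(x)=\frac1n\sum_{i=1}^n f_i(x)+\Psi(x)\tag{1}$$
over $x\in\mathbb R^d$, where $f_i$ is convex and $L_i$-smooth and $\Psi$ is a known closed proper convex function. Regularized empirical risk minimization, including the lasso and logistic regression, has this form. We assume that $F$ has a minimizer $x^*$ with Euclidean norm $\|x^*\|\le R$, and look for a point $x$ with $F(x)-F(x^*)\le\varepsilon$. The cost of an algorithm is its number of *evaluations*, each of which returns $f_i(x)$ and $\nabla f_i(x)$ for a chosen $i$ and $x$.

Earlier bounds are easiest to compare in terms of
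$$\kappa_i=\frac{L_iR^2}{n\varepsilon}.$$
Kern and György (2016) combined SVRG++ with the sampling rule $p_i\propto L_i$ of Xiao and Zhang (2014), and obtained $\tilde O(n+\sum_i\kappa_i)$ evaluations. Acceleration gives $\tilde O(n+(n\sum_i\kappa_i)^{1/2})$ (Allen-Zhu, 2017). Sampling according to $\sqrt{L_i}$ gives, after regularization, $\tilde O(n+\sum_i\sqrt{\kappa_i})$ (Jin et al., 2022; Wang and Zhang, 2022). The corresponding lower bounds (Woodworth and Srebro, 2016; Wang and Zhang, 2022) use a dimension larger than $n$. They therefore leave open the large data regime $n\gg d$, which motivated Kern and György. In that regime cutting-plane methods offer the alternative bound $\tilde O(nd)$ (Nemirovski and Yudin, 1983), but they make no use of the $L_i$.

In this paper we show that, when $n$ is at least a fixed polynomial in $d$ and the logarithms of the parameters, the complexity is
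$$\mathcal C=n+\sum_{i=1}^n\sqrt{\min\{\kappa_i,d\}}$$
up to logarithmic factors, for every known sequence $L_1,\dots,L_n$. Thus the effort spent on a component should grow like $\sqrt{L_i}$ until it reaches $\sqrt d$ evaluations, and then stop growing. For example, if $\kappa_i=(n/i)^4$, the best sampling bound above is of order $n^2$ and the cutting-plane bound is of order $nd$, while $\mathcal C=\Theta(nd^{1/4})$.

The difficulty is to serve both kinds of components at once. Those below the cap need momentum. Those above it need a point that travels a short distance in the metric of a barrier. Using an interior-point method as the proximal step of an accelerated method would multiply the two iteration counts. Instead, we damp the accelerated iteration by the Hessian of the barrier, and show that the *whole* trajectory then has length $\tilde O(\sqrt d)$ (Lemma 5).

Several ingredients come from earlier work. The gradient estimator is a version of loopless Katyusha (Allen-Zhu, 2017; Kovalev et al., 2020) with several anchors. We use the entropic barrier of Bubeck and Eldan (2019), implemented by sampling as in Abernethy and Hazan (2016). Controlling all components through a random subset follows Clarkson (1995). Damping by the Hessian of the objective was studied by Alvarez et al. (2002), and separate budgets for different terms of an objective by Lan (2016). For explicitly given linear programs, $\tilde O(\sqrt d)$ iterations were achieved by Lee and Sidford (2014).

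## 2 SVRG with capped non-uniform sampling (SVRG-CAP)

Each $f_i:\mathbb R^d\to\mathbb R$ is convex and $L_i$-smooth. We also allow $L_i=\infty$, in which case an evaluation returns a subgradient. Let $G\ge\varepsilon/R$ be a known bound on the average of the Lipschitz constants of the $f_i$ on $\{\|x\|\le R\}$, and let
$$\Lambda=\log(8ndGR/\varepsilon).$$
If all $L_i$ are finite, this is no extra assumption. One pass moves the linearizations of the $f_i$ at $0$ into $\Psi$, and then $G=\bar LR+\varepsilon/R$ works, where $\bar L=\frac1n\sum_iL_i$. We write $\mathrm{poly}$ for any quantity bounded by $(d\Lambda)^{O(1)}$.

**Normalization.** Rescale so that $R=G=1$, which leaves the $\kappa_i$ unchanged. Let $\mathbb B$ be the unit ball, and subtract constants so that $g_i=f_i/n$ vanishes at $0$. The Lipschitz constants of the $g_i$ on $\mathbb B$ sum to at most $1$.

Replace $\Psi(x)$ by $\min_{x'\in\mathbb B}\{\Psi(x')+\|x-x'\|\}$. This does not increase the objective at $x^*$. For $x\in\mathbb B$, the original objective at the minimizing $x'$ is at most the new objective at $x$. Hence we may assume that $\Psi$ is $1$-Lipschitz and minimize over $\mathbb B$. Set
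$$\mu=\varepsilon/2,\qquad k=d+1,\qquad S=\lceil20\Lambda\rceil,\qquad\Gamma=2000kS,\qquad\delta=\frac1{100\Gamma},$$
$$\alpha=\frac1{300\Gamma^2\lceil\sqrt n\rceil},\qquad N=S/\alpha,\qquad\tau_t=(1-\alpha/2)^t.$$
Note that $e^{-S}\le\tau_N\le e^{-S/2}$ and $\log N=O(\Lambda)$. The algorithm minimizes $F_\mu(x)=F(x)+\mu\|x\|^2$ over $\mathbb B$.

**Components below the cap.** Let $J=1+\lceil\log_4(2d)\rceil$. Put each $i$ with $\kappa_i\le d$ into the class $\mathcal A_j$ with the smallest $j\in\{1,\dots,J\}$ such that $2\kappa_i\le4^{j-1}$. Then $g_i$ is $4^{j-1}\mu$-smooth. The sum $g$ of all these $g_i$ is $2nd\mu$-smooth. Class $j$ has its own anchor $w_j$ and the parameters
$$q_j=2^j\alpha\sqrt J\le\tfrac12,\qquad\gamma_j=(q_j-\alpha/2)/J.$$

**Components above the cap.** Let $\mathcal R=\{i:\kappa_i>d\}$. Form $\mathcal T\subseteq\mathcal R$ by keeping each index independently with probability $1/b$, where $b=\mathrm{poly}$ is fixed in Section 3.4. With $h=\sum_{i\in\mathcal T}g_i$ and $y=(x,s)\in\mathbb R^k$, define
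$$K=\{y:x\in\mathbb B,\ h(x)\le s\le3\},\qquad H(y)=s+\sum_{i\in\mathcal R\setminus\mathcal T}g_i(x)+\Psi(x)+\frac\mu2\|x\|^2.$$
Writing $\sigma(y)=s-h(x)$, we have
$$g(x)+\frac\mu2\|x\|^2+H(y)=F_\mu(x)+\sigma(y).\tag{2}$$
The body $K$ contains the unit ball centered at $(0,2)$ and lies in the concentric ball of radius $4$. Testing membership in $K$ costs $|\mathcal T|$ evaluations.

Let $\pi_\theta$ be the distribution on $K$ with density proportional to $e^{\langle\theta,y\rangle}$, with mean $m(\theta)$ and covariance $\Sigma(\theta)$. Write $\|a\|_M^2=a^\top Ma$. The routine Estimate$(\theta)$ draws $\mathrm{poly}$ samples from $\pi_\theta$ and returns their mean $\hat m$ and inverse covariance $M$. The estimate is *accurate* if
$$\|\hat m-m(\theta)\|_{\Sigma(\theta)^{-1}}\le\delta^2,\qquad(1-\delta)\Sigma(\theta)\preceq M^{-1}\preceq(1+\delta)\Sigma(\theta).$$

The routine Snapshot builds an SVRG-type model of $H$ around $\tilde y=(\tilde x,\tilde s)$, given a matrix $\tilde M$ and a scale $\tilde\tau$. For each $i\in\mathcal R\setminus\mathcal T$ it obtains a subgradient $g_i'(\tilde x)$, which defines
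$$D_i(x)=g_i(x)-g_i(\tilde x)-\langle g_i'(\tilde x),x-\tilde x\rangle\ge0.$$
It draws $P=\lceil8\log(300nN)\rceil$ *probes* $Y=(X,\cdot)$ from $\pi_\theta$ and keeps those with $\|Y-\tilde y\|_{\tilde M}\le4\sqrt k$. Let $\omega_i$ be the maximum of $D_i(X)/\tilde\tau$ over the kept probes, or zero if there are none. Each $i$ enters a set $\mathcal I$ independently with probability $p_i=\min\{1,\beta\omega_i\}$, where $\beta=\mathrm{poly}$ is fixed in Lemma 3. The model is
$$\tilde H=H-\sum_{i\in\mathcal R\setminus\mathcal T}D_i+\sum_{i\in\mathcal I}D_i/p_i.$$
Since $H-\sum_iD_i$ is known explicitly, a value and a subgradient of $\tilde H$ cost $|\mathcal I|$ evaluations.

**The coupled step.** The algorithm keeps a point $y=(x,s)\in K$ and a momentum point $z\in\mathbb R^d$. A candidate $y'=(x',s')$ determines the new momentum point $z(y')=x+(x'-x)/\alpha$. Given a gradient estimate $\xi$ for $g$, iteration $t$ minimizes
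$$\Phi(y')=\alpha\langle\xi,z(y')\rangle+\frac{\alpha\mu}2\|z(y')\|^2+\frac{(1-\alpha)\mu}2\|z(y')-z\|^2+\tilde H(y')+\frac{\tau_{t+1}}{2\alpha}\|y'-y\|_M^2$$
over the *trust region* $\{y':\|y'-y\|_M\le\delta\}$. The last term is the damping.

---
**Algorithm 1** SVRG-CAP

Draw $\mathcal T$. Set $\theta\leftarrow0$, $(\hat m,M)\leftarrow$ Estimate$(\theta)$, $y\leftarrow\hat m$, and $z,u,w_1,\dots,w_J\leftarrow0$.

**for** $t\leftarrow0,\dots,N-1$ **do**

1. If $\|y-\hat m\|_M>\delta$, set $\theta\leftarrow\theta+M(y-\hat m)$ and $(\hat m,M)\leftarrow$ Estimate$(\theta)$.
2. If $t=0$, or $\|y-\tilde y\|_{\tilde M}>1/50$, or $\tau_t<\tilde\tau/2$, set $(\tilde y,\tilde M,\tilde\tau)\leftarrow(y,M,\tau_t)$ and $\tilde H\leftarrow$ Snapshot.
3. Set $\hat u\leftarrow\alpha z+\sum_j\gamma_jw_j+(1-\alpha-\sum_j\gamma_j)u$.
4. Pick each $i\in\mathcal A_j$ independently with probability $q_j$, and set
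$$\xi\leftarrow\sum_j\Big[\sum_{i\in\mathcal A_j}\nabla g_i(w_j)+\frac1{q_j}\sum_{\text{picked }i\in\mathcal A_j}\big(\nabla g_i(\hat u)-\nabla g_i(w_j)\big)\Big].$$
5. Let $y^+$ minimize $\Phi$ over the trust region to within $\alpha^4\tau_{t+1}^2/12$, and set $z^+\leftarrow z(y^+)$.
6. For each $j$, with probability $q_j$, set $w_j\leftarrow u$ and recompute $\sum_{i\in\mathcal A_j}\nabla g_i(w_j)$.
7. Set $u\leftarrow\hat u+\alpha(z^+-z)$, $z\leftarrow z^+$, $y\leftarrow y^+$.

**return** the $x$-part of $y$

---

The algorithm is stopped if it exceeds the budget in the following theorem.

**Theorem 1.** *Under the assumptions of this section, Algorithm 1 finds an $\varepsilon$-optimal solution of (1) with probability at least $0.9$, using*
$$O(\Lambda^2\mathcal C)+(d\Lambda)^{O(1)}$$
*evaluations. The second term is absent if $\kappa_i\le d$ for all $i$.*

## 3 Convergence analysis

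### 3.1 Tools

Let $A(\theta)=\log\int_Ke^{\langle\theta,y\rangle}dy$, so that $\nabla A=m$ and $\nabla^2A=\Sigma$. Its conjugate $\phi$ is the entropic barrier. It satisfies $\nabla\phi(m(\theta))=\theta$ and $\nabla^2\phi(m(\theta))=\Sigma(\theta)^{-1}$. Both functions are self-concordant, and $\phi$ is a barrier for $K$ with parameter $k$ (Bubeck and Eldan, 2019; Chewi, 2021).

Write $\|\cdot\|_y$ for the norm given by $\nabla^2\phi(y)$, and $\|\cdot\|_y^*$ for its dual. For $y\in\operatorname{int}K$ and $r=\|y'-y\|_y$, the following are standard (Nesterov, 2004, Chapter 4).

- **(B1)** If $r<1$, then $y'\in\operatorname{int}K$, $(1-r)\|\cdot\|_y\le\|\cdot\|_{y'}\le\|\cdot\|_y/(1-r)$, and
$$\|\nabla\phi(y')-\nabla\phi(y)-\nabla^2\phi(y)(y'-y)\|_y^*\le r^2/(1-r).$$
The same inequalities hold for $A$ in its own local norms.
- **(B2)** If $y'\in\operatorname{int}K$, then $\langle\nabla\phi(y')-\nabla\phi(y),y'-y\rangle\ge r^2/(1+r)\ge r-1$.
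- **(B3)** $\|\nabla\phi(y)\|_y^*\le\sqrt k$, and $\langle\nabla\phi(y),y'-y\rangle\le k$ for all $y'\in K$.

We use three further results.

- **(L)** A real log-concave variable $Z$ with mean $0$ and variance $1$ has $\mathbb P(Z\ge0)\ge1/e$, density at most $1$, and $\mathbb EZ^4=O(1)$ (Lovász and Vempala, 2007, Section 5). In particular, $\mathbb P(Z\ge1/10)>1/4$.
- **(S)** For a convex body between known concentric balls of radii $1$ and $4$, a point within total variation distance $\eta$ of $\pi_\theta$ can be drawn with $(k\eta^{-1}\log(2+\|\theta\|))^{O(1)}$ membership tests (Lovász and Vempala, 2006; Kalai and Vempala, 2006).
- **(E)** The ellipsoid method minimizes a convex function over an ellipsoid in $\mathbb R^k$, to within $\eta$ times its range, using $O(k^2\log(2/\eta))$ values and subgradients (Nemirovski and Yudin, 1983).

We treat the samples as exact until Section 3.4.

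### 3.2 The metric and the model

Let $\mathcal E(r)=\{y':\|y'-\tilde y\|_{\tilde M}\le r\}$.

**Lemma 1.** *Suppose all estimates so far are accurate. Immediately after each estimate, $\|y-\hat m\|_M\le\delta/2$. After line 2 of each iteration,*
$$\|y-m(\theta)\|_{m(\theta)}\le1.01\delta,\qquad(1-4\delta)\nabla^2\phi(y)\preceq M\preceq(1+4\delta)\nabla^2\phi(y).$$
*Moreover, $\|\cdot\|_{\tilde M}\le2\|\cdot\|_M$, the trust region lies in $\mathcal E(1/40)$, and $\mathcal E(1/20)\subset\operatorname{int}K$.*

*Proof.* Initially $y=\hat m$. Inductively, $\|y-\hat m\|_M\le2\delta$ before line 1. Suppose $\theta$ is updated to $\theta'$, and write $m=m(\theta)$ and $\Sigma=\Sigma(\theta)$. Then $\|\theta'-\theta\|_\Sigma\le2.01\delta$ and
$$m(\theta')-y=[m(\theta')-m-\Sigma(\theta'-\theta)]+(m-\hat m)+(\Sigma M-I)(y-\hat m).$$
By (B1) for $A$ and by accuracy, the three terms have $\|\cdot\|_m$-norm at most $4.1\delta^2$, $\delta^2$ and $2.1\delta^2$. After the new estimate, therefore, $\|y-\hat m\|_M\le10\delta^2\le\delta/2$.

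In all cases $\|y-\hat m\|_M\le\delta$ after line 1. The displayed bounds follow from this, accuracy and (B1). The remaining claims follow by applying these bounds at $y$ and at $\tilde y$, and using $y\in\mathcal E(1/50)$ and (B1). ∎

Next we show that the subset $\mathcal T$ controls the nonlinearity of all components in $\mathcal R$. Let $\lambda=1/(100\sqrt k)$ and
$$\chi_i(x,x')=\lambda g_i(x)+(1-\lambda)g_i(x')-g_i(\lambda x+(1-\lambda)x')\ge0.$$

**Lemma 2.** *There is $W_0=O(bd\Lambda)$ such that the following holds with probability at least $0.99$. For all $x,x'\in\mathbb B$ and $t\le N$, if $\sum_{i\in\mathcal T}\chi_i(x,x')\le\Gamma\tau_t$, then $\sum_{i\in\mathcal R}\min\{1,\chi_i(x,x')/\tau_t\}\le W_0$.*

*Proof.* Take a $\tau_N/2$-net of $\mathbb B$ with at most $(6e^S)^d$ points. Moving $x,x'$ to the net changes the $\chi_i$ by at most $\tau_N$ in total absolute value. There are at most $\mathcal N=(N+1)(6e^S)^{2d}$ triples $(x,x',t)$ with $x,x'$ in the net.

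For one such triple, let $\nu_i=\min\{1,\chi_i/\tau_t\}$. Since $\mathbb E\exp(-\sum_{\mathcal T}\nu_i)\le\exp(-\sum_{\mathcal R}\nu_i/(2b))$,
$$\mathbb P\Big(\sum_{\mathcal T}\nu_i\le\Gamma+1\Big)\le\exp\Big(\Gamma+1-\frac1{2b}\sum_{\mathcal R}\nu_i\Big).$$
A union bound proves the claim with $W_0=2b(\Gamma+1+\log(100\mathcal N))+1$. ∎

**Lemma 3.** *Let $W=PW_0/\lambda$ and $\beta=c_0\delta^{-2}Wk\log(NW/\delta)$, where $c_0$ is a large absolute constant. Suppose that the event of Lemma 2 holds, all estimates so far are accurate, and $\sigma(\tilde y)\le\Gamma\tilde\tau$. Then, with conditional probability at least $1-1/(100N)$, the snapshot is* successful*, meaning that $|\mathcal I|\le2\beta W$ and*
$$|(\tilde H-H)(y')-(\tilde H-H)(y'')|\le\delta\tilde\tau\big(\|y'-y''\|_{\tilde M}+\alpha\big)\quad\text{for all }y',y''\in\mathcal E(1/40).\tag{3}$$

*Proof.* We first bound the weights $\omega_i$. For a kept probe $Y$, define $Y'=(X',\cdot)$ by $\tilde y=\lambda Y+(1-\lambda)Y'$. Then $Y'\in\mathcal E(1/20)\subset K$. As both points lie above the graph of $h$,
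$$\sum_{\mathcal T}\chi_i(X,X')=\lambda h(X)+(1-\lambda)h(X')-h(\tilde x)\le\sigma(\tilde y)\le\Gamma\tilde\tau.$$
Also $\chi_i(X,X')=\lambda D_i(X)+(1-\lambda)D_i(X')\ge\lambda D_i(X)$. Applying Lemma 2 to each kept probe gives
$$\sum_i\min\{1,\omega_i\}\le W.\tag{4}$$

Next we show that the weights bound the $D_i$. View $D_i$ as a function of $y$ and take its maximizer over $\mathcal E(1/20)$. By convexity, $D_i$ is at least this maximum on a half-space containing the maximizer. By Lemma 1, the maximizer is within $1/10$ of $m(\theta)$ in $\|\cdot\|_{m(\theta)}$. Hence the half-space has probability at least $1/4$ by (L).

Since $\mathbb E\|Y-m(\theta)\|_{m(\theta)}^2=k$, a probe is discarded with probability at most $1/9$. So each probe is kept and lies in the half-space with probability at least $1/8$. Except with probability $n(7/8)^P\le1/(300N)$, we get $0\le D_i\le\tilde\tau\omega_i$ on $\mathcal E(1/20)$ for every $i$. By convexity, $D_i$ is then $40\tilde\tau\omega_i$-Lipschitz on $\mathcal E(1/40)$ in $\|\cdot\|_{\tilde M}$.

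Finally, condition on such probes. Fix distinct $y',y''\in\mathcal E(1/40)$ and let $B=40\tilde\tau\|y'-y''\|_{\tilde M}$. Only indices with $0<p_i<1$ contribute to the difference in (3). Their contributions are independent, centered and bounded by $B/\beta$. By (4), their total variance is at most $B^2W/\beta$. Bernstein's inequality shows that the left side of (3) exceeds $\frac\delta2\tilde\tau\|y'-y''\|_{\tilde M}$ with probability at most $2\exp(-\Omega(\delta^2\beta/W))$.

Take a union bound over all pairs in a net of $\mathcal E(1/40)$ of mesh $\rho=\alpha\delta/(500W)$, which has at most $\rho^{-k}$ points. By (4) and Chernoff's bound, $|\mathcal I|\le2\beta W$ except with probability $e^{-\beta W/3}$. In that case $\tilde H-H$ has Lipschitz constant at most $40\tilde\tau(|\mathcal I|/\beta+W)\le120W\tilde\tau$, so the bound on the net implies (3). For large $c_0$, each of these two failure probabilities is at most $1/(300N)$. ∎

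### 3.3 One iteration

Let $\bar x$ minimize $F_\mu$ over $\mathbb B$, and let $\bar y=(\bar x,h(\bar x))$. Define
$$\begin{aligned}
e_g(x)&=g(x)-g(\bar x)-\langle\nabla g(\bar x),x-\bar x\rangle,\\
e_H(y)&=H(y)-H(\bar y)+\langle\nabla g(\bar x)+\mu\bar x,x-\bar x\rangle,\\
e_\phi(y)&=k+\langle\nabla\phi(y),y-\bar y\rangle.
\end{aligned}$$
We have $e_g\ge0$ by convexity and $e_\phi\ge0$ by (B3). The optimality of $\bar x$, identity (2) and the $\mu$-strong convexity of $H-\sigma$ in $x$ give
$$e_H(y)\ge\sigma(y)+\frac\mu2\|x-\bar x\|^2\qquad(y\in K).\tag{5}$$
Applying (B2) to $y$ and $y'=(y+\bar y)/2$, and then (B3) at $y'$, gives $\frac12\|\bar y-y\|_y-1\le k+\frac12(e_\phi(y)-k)$. That is,
$$\|\bar y-y\|_y\le e_\phi(y)+k+2.\tag{6}$$

With the variables taken at the start of iteration $t$, the potential is
$$V_t=\frac1{\tau_t}\Big(U+\frac\mu2\|z-\bar x\|^2+e_H(y)\Big)+e_\phi(y),\qquad U=e_g(u)+\frac1J\sum_je_g(w_j).$$
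Below, $\mathbb E_t$ conditions on everything up to line 2 of iteration $t$, and a superscript $+$ marks values at the end of the iteration.

**Lemma 4.** *In every iteration,*
$$\mathbb E_tU^+\le\Big(1-\frac\alpha2\Big)U+\mathbb E_t\Big[\alpha\langle\xi-\nabla g(\bar x),z^+-\bar x\rangle+\frac{3\mu}8\|z^+-z\|^2\Big].$$

*Proof.* Let $B_j=g(w_j)-g(\hat u)-\langle\nabla g(\hat u),w_j-\hat u\rangle$. The tangent of $e_g$ at $\hat u$ is at most $e_g(u)$ at $u$, equals $e_g(w_j)-B_j$ at $w_j$, and is at most $\langle\nabla e_g(\hat u),z^+-\bar x\rangle$ at $z^+$. The point $u^+=\hat u+\alpha(z^+-z)$ is a convex combination of these points. Smoothness and $nd\alpha^2\le1/8$ therefore give
$$e_g(u^+)\le\Big(1-\alpha-\sum_j\gamma_j\Big)e_g(u)+\sum_j\gamma_j\big(e_g(w_j)-B_j\big)+\alpha\langle\nabla e_g(\hat u),z^+-\bar x\rangle+\frac\mu8\|z^+-z\|^2.$$

We have $\mathbb E_t\xi=\nabla g(\hat u)$. For a convex $\ell$-smooth function, the squared difference of two gradients is at most $2\ell$ times the Bregman divergence. Hence
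$$\frac{\alpha^2}\mu\mathbb E_t\|\xi-\nabla g(\hat u)\|^2\le\sum_j\frac{2\alpha^24^{j-1}}{q_j}B_j=\sum_j\frac{q_j}{2J}B_j\le\sum_j\gamma_jB_j.$$
By unbiasedness and Young's inequality,
$$\alpha\mathbb E_t\langle\nabla g(\hat u)-\xi,z^+-\bar x\rangle=\alpha\mathbb E_t\langle\nabla g(\hat u)-\xi,z^+-z\rangle\le\sum_j\gamma_jB_j+\frac\mu4\mathbb E_t\|z^+-z\|^2.$$
Finally, $\mathbb E_te_g(w_j^+)=(1-q_j)e_g(w_j)+q_je_g(u)$. On adding these bounds, the $B_j$ cancel. The coefficient of $e_g(u)$ becomes $1-\alpha/2$, and that of $e_g(w_j)$ becomes $(1-\alpha/2)/J$. ∎

The next lemma is the main step. It controls the error and the movement of $y$ together.

**Lemma 5.** *Suppose all estimates so far are accurate, the current snapshot is successful, and $V_t\le\Gamma$. With $a_t=\|y^+-y\|_M$,*
$$\mathbb E_t\Big[V_{t+1}+\frac{a_t^2}{2\alpha}\Big]\le V_t+9k\alpha.$$

*Proof.* Write $\tau=\tau_{t+1}$, $\Delta=y^+-y$ and $a=a_t\le\delta$. By (6) and Lemma 1, $\|\bar y-y\|_y\le2\Gamma$ and $\|\bar y-y\|_M\le3\Gamma$. Since $3\alpha\Gamma\le\delta$, the point $y^\circ=y+\alpha(\bar y-y)$ lies in the trust region. It satisfies $z(y^\circ)=\bar x$.

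*Comparison with $y^\circ$.* The Bregman divergence of the quadratic function $\Phi-\tilde H$ between $y^+$ and $y^\circ$ is
$$\mathcal D=\frac\mu2\|z^+-\bar x\|^2+\frac\tau{2\alpha}\|y^+-y^\circ\|_M^2\le\frac3{\alpha^2}.$$
For $r\in(0,1)$, line 5 gives
$$\Phi(y^+)-\frac{\alpha^4\tau^2}{12}\le\Phi((1-r)y^++ry^\circ)\le(1-r)\Phi(y^+)+r\Phi(y^\circ)-r(1-r)\mathcal D.$$
Taking $r=\alpha^3\tau/6$ yields
$$\Phi(y^+)+\mathcal D\le\Phi(y^\circ)+\alpha\tau.\tag{7}$$

We now expand (7). The terms involving $M$ combine as
$$\frac\tau{2\alpha}\big(\|\Delta\|_M^2+\|y^+-y^\circ\|_M^2-\|y^\circ-y\|_M^2\big)=\frac{\tau a^2}\alpha+\tau\langle M\Delta,y-\bar y\rangle.$$
Since $\tilde\tau\le3\tau$, by (3) and Lemma 1 the error in replacing $\tilde H$ by $H$ is at most $3\delta\tau(2a+7\alpha\Gamma)\le\tau(a+\alpha)$. The $x$-part of $y^+-y^\circ$ is $\alpha(z^+-\bar x)$, and $e_H(y^\circ)\le(1-\alpha)e_H(y)$ by convexity. Therefore
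$$H(y^+)-H(y^\circ)\ge e_H(y^+)-(1-\alpha)e_H(y)-\alpha\langle\nabla g(\bar x)+\mu\bar x,z^+-\bar x\rangle.$$
Using also $\frac12(\|z^+\|^2-\|\bar x\|^2)\ge\langle\bar x,z^+-\bar x\rangle$ and $(1-\alpha)/2\ge3/8$, we obtain
$$\begin{aligned}
&\alpha\langle\xi-\nabla g(\bar x),z^+-\bar x\rangle+\frac{3\mu}8\|z^+-z\|^2+\frac\mu2\|z^+-\bar x\|^2+e_H(y^+)+\tau\langle M\Delta,y-\bar y\rangle\\
&\qquad\le(1-\alpha)\Big(\frac\mu2\|z-\bar x\|^2+e_H(y)\Big)+\tau\Big(a+2\alpha-\frac{a^2}\alpha\Big).
\end{aligned}\tag{8}$$

*The damping term.* The last term on the left of (8) is nearly $\tau$ times the increment of $e_\phi$. By (B1) and Lemma 1, $\|\nabla\phi(y^+)-\nabla\phi(y)-M\Delta\|_y^*\le6\delta a$. Together with (B3), this gives
$$\begin{aligned}
e_\phi(y^+)-e_\phi(y)&=\langle\nabla\phi(y^+)-\nabla\phi(y),y-\bar y\rangle+\langle\nabla\phi(y^+),\Delta\rangle\\
&\le\langle M\Delta,y-\bar y\rangle+12\delta\Gamma a+2\sqrt k\,a\\
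&\le\langle M\Delta,y-\bar y\rangle+3\sqrt k\,a.
\end{aligned}$$

Substitute this into (8), apply Lemma 4, and divide by $\tau=(1-\alpha/2)\tau_t$. The result is
$$\mathbb E_tV_{t+1}\le V_t+\mathbb E_t\big[4\sqrt k\,a+2\alpha-a^2/\alpha\big].$$
The lemma follows from $4\sqrt k\,a\le a^2/(2\alpha)+8k\alpha$ and $k\ge2$. ∎

### 3.4 Proof of Theorem 1

Say that a *failure* occurs if the event of Lemma 2 does not hold, an estimate is inaccurate, or a snapshot is unsuccessful.

**The potential stays small.** Condition on there being no failure during initialization. The Lipschitz bounds give $U+\frac\mu2\|z-\bar x\|^2+e_H(y)\le16$ at $t=0$. Since $\nabla\phi(m(0))=0$, (B1) gives $\|\nabla\phi(y)\|_y^*\le2\delta^2$, and then (6) implies $e_\phi(y)\le2k$. Thus $V_0\le10k$.

Let $Z_t=V_t+\sum_{l<t}a_l^2/(2\alpha)$. Let $t^*$ be the first $t$ such that $Z_t>\Gamma$, or a failure has occurred by line 2 of iteration $t$, or $t=N$. Lemma 5 gives $\mathbb EZ_{t^*}\le10k+9kS\le\Gamma/100$. Hence $\mathbb P(Z_{t^*}>\Gamma)\le0.01$.

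**Estimates and snapshots are rare.** If $t\le t^*$ and $Z_t\le\Gamma$, the Cauchy–Schwarz inequality gives
$$\sum_{l<t}a_l\le\sqrt{2\alpha N\Gamma}=\sqrt{2S\Gamma}=:\mathcal L=O(\sqrt d\,\Lambda).$$
By Lemma 1, this sum grows by at least $\delta/2$ between two estimates. It grows by at least $1/100$ before each snapshot that is triggered by movement. Up to and including iteration $t$, there are therefore at most
$$n_{\rm est}=1+2\mathcal L/\delta=\mathrm{poly}\ \text{ estimates},\qquad1+100\mathcal L+2S=O(\sqrt d\,\Lambda)\ \text{ snapshots}.$$

By (L) and Chebyshev's inequality in isotropic coordinates, $O(k^2\delta^{-4}n_{\rm est})$ samples make an estimate accurate except with probability $1/(100n_{\rm est})$. By (5), $Z_t\le\Gamma$ implies $\sigma(y)\le\Gamma\tau_t$, so Lemma 3 applies to each of these snapshots. Adding the probabilities, with probability at least $0.96$ no failure occurs, $t^*=N$, and $Z_N\le\Gamma$.

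**Accuracy.** On this event $e_H(y)\le\Gamma\tau_N$ at the end. By (2), (5) and the smoothness of $g$,
$$F_\mu(x)-F_\mu(\bar x)\le e_g(x)+\frac\mu2\|x-\bar x\|^2+e_H(y)\le(2nd+2)\Gamma e^{-S/2}\le\varepsilon/2.$$
The regularization adds at most $\mu=\varepsilon/2$ to the error.

**The sampler and the choice of $b$.** Only $\mathrm{poly}$ samples are drawn in total. So (S) with $\eta=1/\mathrm{poly}$ lets us couple all of them with exact samples, except with probability $0.01$.

The inner ball of $K$ has $\pi_0$-mass at least $4^{-k}$, so $\Sigma(0)\succeq4^{-k}I/(k+2)$. Each update of $\theta$ has $\Sigma(\theta)$-norm at most $3\delta$, and by (B1) it changes $\Sigma$ by a factor of at most $2$. Thus $\log(2+\|\theta\|)=O(k+n_{\rm est})$ throughout. By (S), the total number of membership tests has a bound $\mathrm{poly}$ that does not depend on $b$. We take $b$ to be this bound. Then $W$ and $\beta$ are $\mathrm{poly}$ as well.

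**Counting evaluations.** Besides $O(n)$ for initialization, there are four costs.

- Membership tests cost at most $b|\mathcal T|$, which has expectation at most $n$.
- Snapshots cost $O(\sqrt d\,\Lambda)(P+1)=O(\sqrt d\,\Lambda^2)$ evaluations for each $i\in\mathcal R$.
- Lines 4 and 6 evaluate each $i\in\mathcal A_j$ at most $3q_jN=O(\Lambda^{3/2}(1+\sqrt{\kappa_i}))$ times in expectation.
- In line 5, $\|z(y')\|\le3/\alpha$, and $u,\hat u,w_j$ are convex combinations of such points. With (3), this bounds the range of $\Phi$ by $e^{O(\Lambda)}$. By (E), all executions of line 5 together cost $O(Nk^2\Lambda\beta W)=\sqrt n\,\mathrm{poly}\le n+\mathrm{poly}$.

Markov's inequality bounds the two random costs by $100$ times their expectations, except with probability $0.02$. The total failure probability is at most $0.07$. If $\mathcal R$ is empty, only the third cost is incurred. ∎

## 4 Lower bound

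**Theorem 2.** *Fix any $n,d,R,\varepsilon$ and finite $L_1,\dots,L_n$. Suppose a randomized algorithm makes at most $Q$ evaluations and finds an $\varepsilon$-optimal solution with probability at least $2/3$ on every instance of (1) with these parameters. Then*
$$Q=\Omega\big(\mathcal C/\log^{3/2}(2nd)\big).$$

The construction assigns the links of a chain to random components, as in Woodworth and Srebro (2016) and Carmon et al. (2021). To fit a chain of length about $\sqrt d$ into dimension $d$, we shield it by a convex hull of balls. This is a variant of the wall idea of Bubeck et al. (2019).

*Proof.* **One pass is needed.** Let $\Psi(x)=2\varepsilon\|x\|^2/R^2$. Let all components vanish except a uniformly random one, which equals $\pm4n\varepsilon x_1/R$ with a random sign. The minimizer has norm $R$, and no point is $\varepsilon$-optimal for both signs. The success probability is at most $Q/n+1/2$, so $Q\ge n/6$.

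Now order the constants so that $L_1\ge\dots\ge L_n$, fix $m\le n$, and let
$$T=\Big\lfloor\tfrac1{16}\sqrt{\min\{\kappa_m,\ d/\log(80nd)\}}\Big\rfloor.$$
We show that $Q>mT/40$ whenever $T\ge1$. Together with $Q\ge n/6$, this gives $\sqrt{\min\{\kappa_m,d\}}=O(Q\sqrt{\log(2nd)}/m)$ for every $m$. Summing over $m$ then proves the theorem.

**The instance.** Let $v_1,\dots,v_T$ be uniformly random orthonormal vectors, and let $c_l=v_1+\dots+v_l$, with $c_0=0$. Let $C_j$ be the convex hull of the balls with center $c_l$ and radius $1-l/T$, for $0\le l\le j$. Define the links
$$\psi_1(x)=\tfrac12-\langle v_1,x\rangle,\qquad\psi_l(x)=\langle v_{l-1}-v_l,x\rangle-\tfrac1{4T}\quad(2\le l\le T).$$
Draw $\iota(1)$ uniformly from $\{1,\dots,2m\}$, and each $\iota(l+1)$ uniformly from the values other than $\iota(l)$. For $i\le2m$, put
$$K_i=C_T\cap\bigcap_{l:\,\iota(l)=i}\{\psi_l\le0\},\qquad\rho_i(x)=\tfrac12\operatorname{dist}(x,K_i)^2.$$
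Each $\rho_i$ is convex, $1$-smooth, and zero at $c_T$. Take $\Psi=0$, $f_i=0$ for $i>m$, and
$$f_i(x)=\frac{L_mR^2}{2T}(\rho_{2i-1}+\rho_{2i})\big(\sqrt T\,x/R\big)\qquad(i\le m).$$
Then $f_i$ is $L_i$-smooth, and $F$ attains its minimum $0$ at a point of norm $R$. At any point whose rescaled version satisfies $\sum_i\rho_i\ge1/(64T)$, we have $F\ge\kappa_m\varepsilon/(128T^2)\ge2\varepsilon$.

Suppose $Q\le mT/40$. We may regard the algorithm as making at most $mT/20$ queries to the $\rho_i$, in rescaled coordinates. Fix its random seed.

**An ideal oracle.** This oracle keeps a state $j$, initially $0$. On a query $(i,x)$, it first increases $j$ by one if $j<T$ and $i=\iota(j+1)$. It then answers as if $K_i$ were
$$K_i^j=C_j\cap\bigcap_{l\le j:\,\iota(l)=i}\{\psi_l\le0\}.$$
Let $p$ be the projection of $x$ onto $K_i^j$. The point $c_j\in C_j$ satisfies all these links strictly. Hence
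$$x-p=u+\sum_l\lambda_l\nabla\psi_l,$$
where $u$ is an outer normal of $C_j$ at $p$, the $\lambda_l$ are nonnegative, and the sum is over the links of $K_i^j$ that are active at $p$. Choose the shortest such $u$. For the output $\hat x$, let $p$ be its projection onto $C_j$ and let $u=\hat x-p$.

Call the run *good* if, for every query and for the output,
$$|\langle v_l,p\rangle|\le\frac1{8T},\qquad|\langle v_l,u\rangle|\le\frac{\|u\|}{8T}\qquad\text{for all }l>j.\tag{9}$$
The event that the state at a given step is $j$, and the vectors $p,u$ on that event, are determined by $\iota$ and $v_1,\dots,v_j$. Given these, each later $v_l$ is uniform on the unit sphere of a subspace of dimension at least $d/2$. The component of $p\in C_j$ in that subspace has norm at most $1$.

For a uniform unit vector in $\mathbb R^D$, a fixed coordinate exceeds $\eta$ in absolute value with probability at most $2e^{-D\eta^2/2}$ (Ball, 1997). By a union bound, the run fails to be good with probability at most $8nT^2e^{-d/(256T^2)}\le1/10$.

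**On a good run, the ideal answers are true.** For $l>j$, (9) gives
$$\langle u,c_l\rangle+(1-l/T)\|u\|\le\langle u,c_j\rangle+(1-j/T)\|u\|.$$
So $u$ is also an outer normal of $C_T$ at $p$. By (9), $\psi_l(p)\le0$ for all $l\ge j+2$. Link $j+1$ does not belong to $i$, because of the update rule and because consecutive links have different owners. Therefore $p\in K_i$ and $x-p$ is an outer normal of $K_i$ at $p$. Thus $p$ is the projection of $x$ onto $K_i$, and the two oracles agree.

**The chain is unlikely to be completed.** When the ideal oracle enters state $j$, the index $\iota(j+1)$ is uniform over at least $m$ values, given the past. The answers do not depend on it until it is queried. So the state advances within $m/10$ queries with probability at most $1/10$. Reaching state $T$ within $mT/20$ queries requires at least $T/2$ such quick advances. By Markov's inequality, this has probability at most $1/5$.

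**The output is inaccurate.** With probability at least $0.7$, the run is good and ends with $j<T$. The output then has $\|u\|=\operatorname{dist}(\hat x,C_T)$. If $\|u\|\ge1$, then $\sum_i\rho_i(\hat x)\ge1/2$. Otherwise (9) gives $\langle v_T,\hat x\rangle\le1/(4T)$, and telescoping yields $\sum_l\psi_l(\hat x)\ge1/4$. Links with the same owner have orthogonal gradients of norm at most $\sqrt2$, so
$$\sum_i\rho_i(\hat x)\ge\frac14\sum_l\max\{\psi_l(\hat x),0\}^2\ge\frac1{64T}.$$
Averaged over the instance and the seed, the algorithm succeeds with probability at most $0.3$. This is a contradiction. ∎

Theorems 1 and 2 combine as follows.

**Corollary 3.** *Let all $L_i$ be finite and known, and let $\Lambda=\log(8nd(1+\bar LR^2/\varepsilon))$. There is an absolute constant $c$ with the following property. If $n\ge(d\Lambda)^c$, or if $\kappa_i\le d$ for all $i$, then the least number of evaluations with which a randomized algorithm solves (1) to accuracy $\varepsilon$ with probability $2/3$ lies between $\Omega(\mathcal C/\Lambda^{3/2})$ and $O(\Lambda^2\mathcal C)$.*

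## 5 Conclusions

We determined the complexity of convex composite finite sums, up to logarithmic factors, for arbitrary known smoothness constants when $n\ge(d\Lambda)^c$. In this regime it is nearly optimal to spend about $1+\sqrt{\min\{\kappa_i,d\}}$ evaluations on component $i$, with some additional evaluations on small sampled subsets.

The result concerns the number of evaluations, and we make no claim about practical speed. The algorithm uses function values and samples from convex bodies, and the exponent $c$ in our proof is large. Our bounds need not match when $n$ is below this threshold and some $\kappa_i$ exceeds $d$.
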